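# Planted Observations for Minimax-Robust Inference with Frozen Neural Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural posterior estimator (NPE) is validated on clean simulations, and nothing constrains its output once a dataset contains an outlier. Minimum-distance summaries protect a frozen NPE using a kernel and a separately trained decoder, with a guarantee for infinitesimal contamination. We show that the frozen network can replace both. Planting one observation in simulated datasets and averaging the network's response defines a feature map, and minimum-distance estimation with these features is minimax robust. For a regular simulator, any NPE whose average error on large clean datasets is below a fixed constant yields, at every parameter value, the contamination rate attainable with the exact likelihood. It also recovers the clean-data posterior when order $\sqrt n$ of $n$ observations are replaced adversarially. For networks that are merely root-$N$ accurate, a coarse pilot suffices for error $O(\epsilon+\sqrt{d/n})$ with dimension-free constants, and for error $O(\epsilon\sqrt{\log d})$ in polynomial time. We also treat arbitrary simulators with stable summaries, and prove two limits on black-box robustification.

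## 1 Introduction

Simulation-based inference (SBI) is used when a model can be sampled but its likelihood cannot be evaluated. In its amortized form, a network is trained once on simulated datasets of size $N$ and then reused. Training controls only the network's average error on those simulations. A network with optimal training loss may therefore return anything on contaminated data.

Khoo, Prangle, Liu and Beaumont (2026) ask whether robustness can be added after training. Their minimum-distance summary (MDS) trains a decoder for the law of one observation given the summary. It then selects the summary whose decoded law is closest to the data in maximum mean discrepancy (MMD). They prove stability under infinitesimal contamination, and consistency when the conditional distributions are exact.

This leaves the central question open: *does accuracy on clean simulations make a frozen network robustifiable at the optimal rate?* The answer for MDS depends on a second learned model and on a suitable kernel. Its authors observe that the gains shrink as the data dimension grows, and they list both the choice of kernel and the need for a summary statistic as limitations.

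We answer the question using only simulator calls and forward passes. Each observation is placed alone in an otherwise simulated dataset. For an inlier, the resulting input resembles a training dataset, so the network's accuracy applies. For an outlier, the response is arbitrary but affects only that observation's feature. Averaging over the simulated entries divides the network's squared error by $N$, which is exactly enough to expose the contribution of one observation.

Theorem 4.1 turns average clean accuracy into worst-case minimax robustness and recovery of the clean posterior. Theorem 4.2 gives dimension-free rates and a polynomial-time algorithm for inefficient networks. Theorem 4.3 removes all smoothness conditions on the simulator. Theorem 4.4 shows that an arbitrary root-$N$ accurate network cannot always be robustified. None of the positive results restricts the network's behaviour on outliers.

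## 2 Background

**Notation.** The simulator draws from $P_\theta$ on a standard Borel space $\mathcal X$, where $\theta\in\Theta\subseteq\mathbb R^d$. The prior is $\Pi$ and the exact posterior is $\Pi(\cdot\mid y)$. We write $Pg=\int g\,dP$, $|\cdot|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance, and $\mathrm{clip}_H(v)=v\min(1,H/|v|)$. Failure probabilities satisfy $\delta\le1/2$. Constants $c,C>0$ are absolute unless stated otherwise.

### 2.1 Frozen Networks

A frozen network maps $y\in\mathcal X^N$ and a random seed to an output $F(y)$ with law $q(\cdot\mid y)$. The output may be a posterior draw, a point estimate or a summary. Any internal summary function is part of $F$. We shuffle the inputs as part of the seed, so that $q$ is symmetric in $y$. This does not increase its average error.

A *wrapper* is an algorithm that may call the simulator, but uses real observations only by including them in inputs to the network. All our procedures are wrappers, so they need no geometry on $\mathcal X$.

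### 2.2 Contamination

The test sample size $n$ may differ from $N$. Under *$\epsilon$-replacement*, $x_1,\dots,x_n$ are drawn independently from $P_{\theta_0}$. An adversary who sees them, the network and all offline computations then replaces at most $\epsilon n$ of them. Under *Huber contamination*, the observations are independent draws from $(1-\epsilon)P_{\theta_0}+\epsilon R$, with $R$ arbitrary. In both cases $\hat P_n$ is the empirical law of the observed data.

### 2.3 Minimum-Distance Inference

For a feature map $z:\mathcal X\to\mathbb R^p$, define
$$\mathcal D_z(P,Q)=\sup_{v,t}\big|P(\langle v,z\rangle>t)-Q(\langle v,z\rangle>t)\big|.$$
Replacing an $\epsilon$ fraction of a sample changes its empirical law by at most $\epsilon$ in this distance. By the Vapnik–Chervonenkis inequality (Devroye and Lugosi, 2001), the empirical law $P_m$ of $m$ independent draws from $P$ satisfies
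$$\mathcal D_z(P_m,P)\le C\sqrt{(p+t)/m}\quad\text{with probability at least }1-e^{-t}.\tag{1}$$
The difficulty is to find a few features for which $\mathcal D_z$ separates the distributions $P_\theta$.

## 3 Methodology

### 3.1 Planted Features

Fix $H\in(0,\infty]$ and let $W_\theta(y)=\mathrm{clip}_H\big(\sqrt N(F(y)-\theta)\big)$. The *planted feature* at $\theta$ is
$$\psi_\theta(x)=\sqrt N\;\mathbb E\big[W_\theta(x,Y_{2:N})-W_\theta(Y_{1:N})\big],\qquad Y\sim P_\theta^N.$$
For a distribution $\rho$ on $\Theta$, put $\psi_\rho=\int\psi_\theta\,\rho(d\theta)$.

To compute it, store $B$ independent *contexts*. Each consists of a parameter $\theta_b\sim\rho$, a dataset $Y^b\sim P_{\theta_b}^N$ and a network seed. Set
$$z_\rho(x)=\frac1B\sum_{b=1}^B\sqrt N\big[W_{\theta_b}(x,Y^b_{2:N})-W_{\theta_b}(Y^b_{1:N})\big].\tag{2}$$
Once the contexts are stored, $z_\rho$ is a fixed function that costs $B$ forward passes to evaluate.

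### 3.2 Planted Minimum-Distance Estimation

**Algorithm 1.**

*Offline*

1. Partition $\Theta$ into cells $\Theta_1,\dots,\Theta_K$. Let $z_k$ be (2) with $\rho=\Pi(\cdot\mid\Theta_k)$, and let $z=(z_1,\dots,z_K)$.
2. For each $\theta$ in a minimal $1/n$-net of $\Theta$, simulate $n^2$ observations and store their features. Let $\bar P_\theta$ be their empirical law.

*Online*

3. Let $\hat\theta$ minimize $\mathcal D_z(\bar P_\theta,\hat P_n)$ over the net.
4. Let $\Theta_k$ be the cell containing $\hat\theta$, and put $g=\mathrm{clip}_T(z_k)$. Let $\tilde\theta$ minimize $|\bar P_\theta g-\hat P_ng|$ over net points within $n^{-1/4}$ of $\hat\theta$.
5. Return $\hat\theta$ and $\hat\Pi=\mathcal N\big(\tilde\theta,\ \mathrm{Cov}_{\bar P_{\tilde\theta}}(g)/n\big)$.

The stored features take the place of the MDS decoder. Nothing is trained, and $\epsilon$ is not an input. If an adapted summary is wanted, one can summarize a dataset simulated at $\hat\theta$.

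## 4 Theory

### 4.1 Robustness from Clean Accuracy

Define the network's clean error by
$$\mathrm{err}(q)=\mathbb E\,\mathrm{TV}\big(q(\cdot\mid Y),\Pi(\cdot\mid Y)\big),\qquad\theta\sim\Pi,\quad Y\sim P_\theta^N.$$
By Pinsker's inequality, $2\,\mathrm{err}(q)^2$ is at most the excess of the population NPE loss over that of the exact posterior.

**Theorem 4.1.** *Suppose the simulator and prior satisfy the assumptions of Appendix A.2, and let $\gamma\in(0,1)$. There are a finite partition and constants $\eta,N_0,H,T,c,C>0$, depending only on the simulator, the prior and $\gamma$, with the following property.*

*Let $N\ge N_0$, let $q$ be any network with $\mathrm{err}(q)\le\eta$, and take $B\ge CN\log(1/\delta)$. With probability at least $1-\delta$ over the contexts, Algorithm 1 satisfies both of the following.*

*(i) For every $\theta_0\in\Theta$, $n$, $\epsilon$ and $t\ge1$, under $\epsilon$-replacement, with probability at least $1-e^{-t}$,*
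$$\mathrm{TV}(P_{\hat\theta},P_{\theta_0})\le(2+\gamma)\epsilon+C\sqrt{t/n}.$$

*(ii) For every interior $\theta_0$, if at most $c\sqrt n$ of the clean observations $x_{1:n}$ are replaced, then*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathrm{TV}\big(\hat\Pi,\Pi(\cdot\mid x_{1:n})\big)\le\gamma.$$

*Proof.* See Appendix A.3.

**Proof Sketch.** The planted features approximate the normalized score. Integrating along a segment expresses every log-likelihood ratio approximately as a linear function of $z$, with error proportional to the segment's length. Hence $\mathcal D_z$ agrees with total variation on the model up to a factor close to one.

The tolerance $\eta$ does not shrink with $N$, $n$ or $\epsilon$, and it adds no error floor in (i). The network may be wrong on a constant fraction of clean datasets, including almost all of those generated near $\theta_0$.

The rate in (i) is minimax, and the factor $2$ is the one in the classical guarantee for the estimator of Yatracos (1985), which uses the exact likelihood. The order $\sqrt n$ in (ii) is also optimal. With many more replacements, the adversary can make samples coincide whose parameters are many posterior standard deviations apart.

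### 4.2 Dimension-Free Rates and Polynomial Time

Theorem 4.1 requires any internal summary to be nearly sufficient, and its constants depend on $d$. Both restrictions disappear given a coarse pilot $\vartheta$, chosen independently of the test sample.

Fix $\sigma\ge1$. Let $r=1/(100\sigma)$ and $U=\{\theta:|\theta-\vartheta|\le r\}\subseteq\Theta$. Let $\rho$ be the law of $\vartheta+rV/\sqrt d$, where $V$ has independent coordinates with density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. We assume that $F$ takes values in a set of diameter $D$ and that
$$\mathbb E\langle u,F(Y)-\theta\rangle^2\le\sigma^2/N\quad\text{for all unit }u,\qquad\theta\sim\rho,\quad Y\sim P_\theta^N.\tag{3}$$
This condition can be checked on clean simulations.

**Theorem 4.2.** *Suppose (3) holds, $N\ge C\sigma^4d$ and $\theta_0\in U$.*

*(i) Under Assumption 6 of Appendix A.4 and $\epsilon$-replacement, a wrapper that does not know $\epsilon$ achieves, with probability at least $1-\delta$,*
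$$|\hat\theta-\theta_0|\le C\sigma^5\Big(\epsilon+\sqrt{\tfrac{d+\log(1/\delta)}n}\Big).$$
*It uses $\mathrm{poly}(N,D,n,\log(1/\delta))$ simulator calls and forward passes.*

*(ii) Under Assumptions 6 and 7 and Huber contamination with known $\epsilon>0$, a wrapper achieves, with probability at least $1-\delta$,*
$$|\hat\theta-\theta_0|\le C\sigma^{10}\epsilon\sqrt{\log(2d)}.$$
*Its sample size, number of calls and running time are $\mathrm{poly}(N,D,1/\epsilon,\log(1/\delta))$.*

*Proof.* See Appendix A.5.

**Proof Sketch.** The mean of the planted feature tracks $\theta$ almost linearly, even after a small constant fraction of the inliers is downweighted. We can therefore clip or filter aggressively, and cancel the resulting bias by treating simulations in the same way.

For fixed $\sigma$, part (i) is optimal for each simulator it covers. Assumption 6 gives $\chi^2(P_a\|P_b)\le|a-b|^2$. Fano's inequality and the two-point argument of Chen, Gao and Ren (2018) then give the lower bound $c\min\{r,\epsilon+\sqrt{d/n}\}$, even with the likelihood known.

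### 4.3 Arbitrary Simulators and Summaries

Now let $F$ be any summary with values in a Euclidean set of diameter $D$, and put $\mu(\theta)=\mathbb EF(Y)$ for $Y\sim P_\theta^N$. Call $F$ *$\sigma$-stable* if $\mathrm{Cov}(F)\preceq\sigma^2\mathrm{Id}/N$ whenever its inputs are independent, with a fixed number drawn from some $P_a$ and the rest from some $P_b$. Lipschitz functions of mean-pooled bounded features are stable.

**Theorem 4.3.** *Let $F$ be $\sigma$-stable. Suppose each $P_\theta$ is within total variation $\epsilon$ of one of $P_{\theta_1},\dots,P_{\theta_M}$, and that $\epsilon+\log(M/\delta)/n\le c$. Under $\epsilon$-replacement with known $\epsilon$, a wrapper returns $s^*$ such that, with probability at least $1-\delta$,*
$$|s^*-\mu(\theta_0)|\le C\sigma\sqrt{\epsilon+\log(M/\delta)/n}.$$
*It uses $\mathrm{poly}(M,N,n,D/\sigma,\log(1/\delta))$ calls.*

*Proof.* See Appendix A.6.

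**Proof Sketch.** We plant the observation in contexts that change from $P_a$ to $P_b$ one entry at a time. The mean responses telescope, while their sum has bounded variance.

The term $\sigma\sqrt\epsilon$ is unavoidable even for the sample mean. When $F$ estimates $\theta$ and $\epsilon$ is small, applying this theorem to held-out observations supplies a pilot for Theorem 4.2 in Huber's model.

### 4.4 Limits of Post-Hoc Robustness

**Theorem 4.4.**

*(i) Let $P_\theta=\mathcal N((\theta,0),\mathrm{Id}_2)$ for $\theta\in[0,1]$. For all large $N$, there is a network with $\sup_\theta\mathbb E(F-\theta)^2\le C/N$ for which every wrapper fails at Huber contamination level $\epsilon=C\log N/N$. Specifically, for some $\theta_0$ and $R$, its error is at least $1/2$ with probability at least $1/2$, however many observations and calls it uses.*

*(ii) For all $d$ and $N\ge2$, there are a Gaussian location model in $\mathbb R^d$, a uniform prior on a ball of some radius $2\varrho$, a network with $\mathrm{err}(q)\le1/N$, and a contaminating law with the following property. For $\theta_0\sim\Pi$ and Huber level $\epsilon$, every wrapper making at most $m$ forward passes satisfies*
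$$\Pr(|\hat\theta-\theta_0|\le\varrho)\le(m+1)2^{-d}+m(1-\epsilon)^N.$$

*Proof.* See Appendix A.7.

By (i), root-$N$ accuracy alone is insufficient. Near-exactness, a pilot and stability are three ways of supplying what is missing. By (ii), exponentially many passes can be necessary without a pilot, even for an almost exact posterior.

## 5 Related Works

The closest work is Khoo et al. (2026), from which we take the frozen-network problem and the idea of matching one-observation marginals. Bharti et al. (2026) prove bounded posterior influence for a method built on a learned likelihood surrogate. Finite-contamination bounds exist for minimum-MMD estimation, but in the Gaussian location model they grow as the square root of the dimension (Chérief-Abdellatif and Alquier, 2022). The general robust procedures of Yatracos (1985), Baraud and Birgé (2020) and Minsker and Yao (2022) use likelihoods. Ben-David et al. (2023) reduce learning under additive contamination to clean learning by running the learner on exponentially many subsamples. To our knowledge, no earlier result obtains minimax contamination rates from forward passes of a fixed-size network that is accurate only on average over clean simulations.

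Planting is a version of Tukey's sensitivity curve, which Wu, Radev and Tuerlinckx (2024) use to diagnose amortized estimators before retraining them. Its expectation is the projection of Hájek (1968), whose connection with the score is classical. The telescoping in Theorem 4.3 is the hybrid argument of cryptography. Marcussen, Putterman and Vadhan (2025) relate many-sample distinguishers to a computational Hellinger distance. We also use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), halfspace distances (Donoho and Liu, 1988) and median-of-means tournaments (Lugosi and Mendelson, 2019).

Theorem 4.2(ii) combines spectral filtering (Diakonikolas et al., 2016) with the simulated bias correction of robust indirect inference (Genton and Ronchetti, 2003). General filtering methods for gradients or moment conditions give order $\sqrt\epsilon$ under second-moment assumptions (Diakonikolas et al., 2019; Zhang and Singer, 2026). Access to a smooth simulator gives linear dependence on $\epsilon$ without a tail condition on the network's errors.

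## 6 Conclusion

For regular simulators, an accurate frozen posterior contains enough information for minimax-robust inference, and forward passes suffice to extract it. No kernel, decoder, explicit summary or retraining is required.

**Limitations.** The constants are not optimized, and we report no experiments. In Theorem 4.1, the number of cells and $1/\eta$ can be exponential in $d$. The minimization in Theorem 4.2(i) is not known to take polynomial time. The lower bounds concern wrappers, and do not exclude methods that exploit the raw data.

**Future Works.** It remains open whether the factor $\sqrt{\log d}$ can be removed in polynomial time, and whether planting extends to dependent observations.

## Appendix A: Assumptions and Proofs

### A.1 Projection and Sampling Lemmas

**Lemma A.1 (Hájek).** *If $Y_1,\dots,Y_N$ are independent and $W$ is square integrable, then $\sum_i\mathrm{Var}(\mathbb E[W\mid Y_i])\le\mathrm{Var}(W)$.*

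*Proof.* The centred conditional expectations are projections of $W-\mathbb EW$ onto mutually orthogonal subspaces. ∎

**Lemma A.2.** *Suppose the summands in (2) have norm at most $L$. For any fixed $P$, with probability at least $1-\delta$,*
$$\|z_\rho-\psi_\rho\|_{L^2(P)}\le CL\sqrt{\log(1/\delta)/B}.$$
*One may take $L=2H\sqrt N$ when $H<\infty$, and $L=ND$ when $H=\infty$.*

*Proof.* The summands are independent elements of a Hilbert space with mean $\psi_\rho$, so the left side has expectation at most $L/\sqrt B$. Changing one context changes it by at most $2L/B$. Apply the bounded differences inequality. ∎

### A.2 Assumptions for Theorem 4.1

1. $\Theta$ is compact and convex with nonempty interior, and $\Pi$ has a continuous positive density on it.
2. $P_\theta$ has a density $p_\theta(x)>0$ that is continuously differentiable in $\theta$ for every $x$. The score $\ell_\theta=\nabla\log p_\theta$ has an envelope $\bar\ell=\sup_\theta|\ell_\theta|$ with $\sup_\theta P_\theta\bar\ell^{\,4}<\infty$.
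3. The Fisher information $I_\theta=P_\theta[\ell_\theta\ell_\theta^\top]$ is continuous and positive definite.
4. For some $\beta<\infty$, $\|p_a/p_b\|_{L^2(P_b)}\le\beta$ for all $a,b\in\Theta$.
5. For some $\kappa>0$, $\mathrm{TV}(P_a,P_b)\ge\kappa|a-b|$ for all $a,b\in\Theta$.

Write $e_\theta=I_\theta^{-1}\ell_\theta$ and $\Delta_N=N^{-1/2}\sum_ie_\theta(Y_i)$. Assumptions 2 and 3 imply differentiability in quadratic mean at interior points. Compactness and identifiability provide uniformly consistent tests. The Bernstein–von Mises theorem (van der Vaart, 1998, Lemma 7.6, Theorem 10.1 and Lemma 10.6) therefore gives, for each interior $\theta$ and $Y\sim P_\theta^N$,
$$\mathbb E\,\mathrm{TV}\Big(\Pi(\cdot\mid Y),\ \mathcal N\big(\theta+\Delta_N/\sqrt N,\ I_\theta^{-1}/N\big)\Big)\longrightarrow0.\tag{4}$$

### A.3 Proof of Theorem 4.1

Constants in this subsection may depend on the simulator and prior.

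**Part 1: planting recovers the score.** We show that for any $\xi>0$ there are $H,\eta,N_0$ such that
$$\int\|\psi_\theta-e_\theta\|_{L^2(P_\theta)}^2\,\Pi(d\theta)\le\xi^2.\tag{5}$$

Fix an interior $\theta$, and let $\bar W(Y)$ be the average of $W_\theta(Y)$ over the seed. By symmetry and $P_\theta e_\theta=0$, the centred conditional expectation of $\bar W-\Delta_N$ given $Y_i$ is $N^{-1/2}(\psi_\theta-e_\theta)(Y_i)$. Applying Lemma A.1 to each coordinate gives
$$\|\psi_\theta-e_\theta\|_{L^2(P_\theta)}^2\le\mathbb E|\bar W-\Delta_N|^2.$$

Given $Y$, let $Z\sim\mathcal N(\Delta_N,I_\theta^{-1})$ and put $G=\mathbb E[\mathrm{clip}_H(Z)\mid Y]$. Assumptions 2 and 3 bound $\mathbb E|Z|^4$ uniformly in $\theta$ and $N$. Hence
$$\mathbb E|G-\Delta_N|^2\le\mathbb E\big[|Z|^2\mathbf 1\{|Z|>H\}\big]\le C/H^2.$$

Let $v\le1$ be the total variation distance between $q(\cdot\mid Y)$ and the Gaussian in (4). Then $|\bar W-G|^2\le4H^2v$. Averaging over $Y$ and $\theta\sim\Pi$ gives $\mathbb Ev\le\eta+b_N$, where $b_N$ does not depend on $q$ and tends to zero by (4) and bounded convergence.

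The left side of (5) is thus at most $8H^2(\eta+b_N)+2C/H^2$. Choose $H$ first, and then $\eta$ and $N_0$.

**Part 2: from most parameters to all parameters.** Define $\|f\|_*=\sup_\theta P_\theta|f|$. Assumption 4 gives $\|f\|_*\le\beta\|f\|_{L^2(P_\theta)}$ for every $\theta$. By dominated convergence, $\theta\mapsto e_\theta$ is continuous in this norm, and so uniformly continuous.

Fix $\zeta>0$. Take the Voronoi partition of a maximal separated subset of $\Theta$, fine enough that $\|e_a-e_b\|_*\le\zeta$ whenever $a,b$ lie in the closure of one cell. Each cell has positive prior mass. By a volume comparison, each point lies in the closure of at most $3^d$ cells.

Write $\rho_k=\Pi(\cdot\mid\Theta_k)$, and apply Part 1 with $\xi=\zeta\beta^{-1}\min_k\Pi(\Theta_k)^{1/2}$. Cauchy–Schwarz gives
$$\int\|\psi_a-e_a\|_*\,\rho_k(da)\le\zeta.$$
By Lemma A.2, with probability at least $1-\delta$, we also have $\|z_k-\psi_{\rho_k}\|_*\le\zeta$ for every $k$. Fix such contexts. The triangle inequality gives
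$$\|z_k-e_\theta\|_*\le3\zeta\quad\text{for every }\theta\text{ in the closure of }\Theta_k.\tag{6}$$

**Part 3: the features preserve total variation.** Fix $a,b\in\Theta$. Put $a_t=a+t(b-a)$, and let $k(t)$ index its cell. Define
$$\Lambda=\log\frac{p_b}{p_a}=\int_0^1\langle I_{a_t}(b-a),e_{a_t}\rangle\,dt,\qquad\hat\Lambda=\int_0^1\langle I_{a_t}(b-a),z_{k(t)}\rangle\,dt.$$
Then $\hat\Lambda$ is linear in $z$. With $\bar I=\sup_\theta\|I_\theta\|$, (6) gives $\|\hat\Lambda-\Lambda\|_*\le3\zeta\bar I|a-b|$.

Let $S$ be the symmetric difference of $\{\Lambda>0\}$ and $\{\hat\Lambda>0\}$. On $S$ we have $|\Lambda|\le|\hat\Lambda-\Lambda|$. Since the logarithmic mean is at most the arithmetic mean, $|p_b-p_a|\le\frac12(p_a+p_b)|\Lambda|$. Therefore
$$\mathrm{TV}(P_a,P_b)-(P_b-P_a)(\hat\Lambda>0)=\int_S|p_b-p_a|\le3\zeta\bar I|a-b|.$$
By Assumption 5, for sufficiently small $\zeta$,
$$\mathcal D_z(P_a,P_b)\ge\frac2{2+\gamma}\,\mathrm{TV}(P_a,P_b)\quad\text{for all }a,b.\tag{7}$$

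**Part 4: proof of (i).** The net has at most $Cn^d$ points, and Assumption 2 gives $\mathrm{TV}(P_a,P_b)\le C|a-b|$. By (1) and a union bound, with probability at least $1-e^{-t}$,
$$\mathcal D_z(\hat P_n,P_{\theta_0})\le\epsilon+C\sqrt{t/n},\qquad\max_\theta\mathcal D_z(\bar P_\theta,P_\theta)\le C\sqrt{t/n}.$$
Here $C$ may also depend on $K$. Comparing $\hat\theta$ with the net point nearest to $\theta_0$ gives $\mathcal D_z(P_{\hat\theta},P_{\theta_0})\le2\epsilon+C\sqrt{t/n}$. Now apply (7).

**Part 5: proof of (ii).** By (i) and Assumption 5, $\hat\theta-\theta_0=O_P(n^{-1/2})$. With probability tending to one, the selected cell is therefore one of the at most $3^d$ cells whose closure contains $\theta_0$. It suffices to analyse steps 4 and 5 for each such fixed cell and add the bounds. Below, $C$ does not depend on $\zeta$.

Take $T=\zeta^{-1/3}$. Clipping is a contraction, so (6) and the fourth-moment bound give
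$$\|g-e_{\theta_0}\|_{L^2(P_{\theta_0})}\le\sqrt{6T\zeta}+C/T\le C\zeta^{1/3}.\tag{8}$$
Since $g$ is bounded, $\theta\mapsto P_\theta g$ is differentiable at $\theta_0$, with derivative $\Gamma=P_{\theta_0}[g\ell_{\theta_0}^\top]$. By (8), $\|\Gamma-\mathrm{Id}\|\le C\zeta^{1/3}$, which is at most $1/2$ for small $\zeta$.

Put $v_n=(\hat P_n-P_{\theta_0})g=O_P(n^{-1/2})$. Hoeffding's inequality gives $\max_\theta|(\bar P_\theta-P_\theta)g|=o_P(n^{-1/2})$. The net point nearest to $\theta_0+\Gamma^{-1}v_n$ is feasible in step 4 with probability tending to one, and its objective is $o_P(n^{-1/2})$. Thus $(P_{\tilde\theta}-P_{\theta_0})g=v_n+o_P(n^{-1/2})$. Since $\tilde\theta\to\theta_0$ in probability,
$$\sqrt n(\tilde\theta-\theta_0)=\Gamma^{-1}\sqrt n\,v_n+o_P(1).$$

Compute $\Delta_n$ at $\theta_0$ from the clean sample. The replacements change $\sqrt n\,v_n$ by at most $2Tc$, so (8) yields
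$$\mathbb E|\Gamma^{-1}\sqrt n\,v_n-\Delta_n|\le C(\zeta^{1/3}+Tc).$$
Also, $\mathrm{Cov}_{\bar P_{\tilde\theta}}(g)$ converges in probability to $\mathrm{Cov}_{P_{\theta_0}}(g)$, which is within $C\zeta^{1/3}$ of $I_{\theta_0}^{-1}$.

The expected total variation between $\hat\Pi$ and $\mathcal N(\theta_0+\Delta_n/\sqrt n,I_{\theta_0}^{-1}/n)$ therefore has limit superior at most $C(\zeta^{1/3}+Tc)$. Choose $\zeta$, and then $c$, to make this at most $\gamma$. Equation (4) completes the proof. ∎

### A.4 Assumptions for Theorem 4.2

6. The laws $P_\theta$, $\theta\in U$, are mutually absolutely continuous. For each $\theta\in U$, the map $a\mapsto p_a/p_\theta$ from $U$ to $L^4(P_\theta)$ is twice continuously differentiable, and both derivatives have operator norm at most $1$.
7. For all $a,b\in U$ and $p\ge2$, $\|(1-p_b/p_a)_+\|_{L^p(P_a)}\le\sqrt p\,|a-b|$.

*Remark.* The constant $1$ fixes the units of $\theta$. Both assumptions hold in every dimension for $\mathcal N(\theta,C\,\mathrm{Id})$ with $C$ a large absolute constant. They are preserved by any randomized transformation of the observation that does not depend on $\theta$, because likelihood ratios become conditional expectations. They therefore cover every simulator that processes such a Gaussian latent variable.

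### A.5 Proof of Theorem 4.2

Take $H=\infty$ and $z=z_\rho$. By Lemma A.2 with $B=\lceil CN^2D^2\log(2/\delta)\rceil$, the error $z-\psi_\rho$ has $L^2(P_\vartheta)$ norm at most $0.01$ with probability at least $1-\delta/2$. Fix such contexts, and put $\alpha=(40\sigma)^{-4}$.

**Lemma A.3.** *Let $a,b\in U$ and $|u|=1$. Then $P_a|\langle u,z\rangle|\le2\sigma$. If $w:\mathcal X\to[0,1]$ satisfies $\sup_{\theta\in U}P_\theta(1-w)\le\alpha$, then*
$$\big|(P_a-P_b)[w\langle u,z\rangle]-\langle u,a-b\rangle\big|\le0.1\,|a-b|.\tag{9}$$

*Proof.* Let $s_\theta=\|\langle u,\psi_\theta\rangle\|_{L^2(P_\theta)}$. Lemma A.1 gives $s_\theta^2\le N\,\mathrm{Var}_\theta\langle u,F\rangle$, so $\int s_\theta\,d\rho\le\sigma$ by (3). Since $\|p_a/p_\theta\|_{L^2(P_\theta)}\le1+2r$, Cauchy–Schwarz gives
$$P_a|\langle u,z\rangle|\le(1+2r)(\sigma+0.01)\le2\sigma.$$

Let $\ell_\theta$ be the derivative of $a\mapsto p_a/p_\theta$ at $a=\theta$, and let $\mu(\theta)=\mathbb E_\theta F$. Since $F$ is bounded and symmetric, $\mu$ is continuously differentiable with Jacobian
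$$J_\theta=\mathbb E_\theta\Big[F\sum_i\ell_\theta(Y_i)^\top\Big]=P_\theta[\psi_\theta\ell_\theta^\top].$$
The density of $\rho$ vanishes on the boundary of its support and has Fisher information $(10d/r^2)\,\mathrm{Id}$. Integration by parts, Cauchy–Schwarz and (3) give
$$\Big\|\int J_\theta\,d\rho-\mathrm{Id}\Big\|=\Big\|\int(\mu(\theta)-\theta)\nabla\log\rho(\theta)^\top d\rho\Big\|\le\frac{\sigma\sqrt{10d}}{r\sqrt N}\le0.01.$$

By Assumption 6, with norms in $L^4(P_\theta)$,
$$\Big\|\frac{p_a-p_b}{p_\theta}\Big\|\le|a-b|,\qquad\Big\|\frac{p_a-p_b}{p_\theta}-\langle\ell_\theta,a-b\rangle\Big\|\le2r|a-b|.\tag{10}$$
Pair the second bound with $\langle u,\psi_\theta\rangle$ and integrate over $\rho$. Pair the first, at $\theta=\vartheta$, with $\langle u,z-\psi_\rho\rangle$. This gives
$$\big|(P_a-P_b)\langle u,z\rangle-\langle u,a-b\rangle\big|\le(0.01+2r\sigma+0.01)|a-b|=0.04|a-b|.$$

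Finally, $\|1-w\|_{L^4(P_\theta)}\le\alpha^{1/4}$ for every $\theta\in U$. Hölder's inequality with exponents $(4,4,2)$, applied to the same decomposition of $z$, gives
$$\big|(P_a-P_b)[(1-w)\langle u,z\rangle]\big|\le(\sigma+0.01)\alpha^{1/4}|a-b|\le0.05|a-b|.$$
Adding the last two bounds proves (9). ∎

**Part 1: proof of (i).** Put $T=2\sigma/\alpha$ and $g_u=\mathrm{clip}_T\langle u,z\rangle$. By Markov's inequality, the clipping weight satisfies the hypothesis of Lemma A.3, so (9) applies to $g_u$. Integrating over level sets shows that $|(P-Q)g_u|\le2T\,\mathcal D_z(P,Q)$ for all $P,Q$.

Start at $a_0=\vartheta$. At step $j$, let $\bar P_j$ be the empirical law of $n^2$ fresh simulations from $P_{a_j}$, and choose
$$a_{j+1}\in\arg\min_{a\in U}\ \sup_{|u|=1}\big|(\hat P_n-\bar P_j)g_u-\langle u,a-a_j\rangle\big|.$$
Run $\lceil\log n\rceil$ steps. By (1) and (9), with probability at least $1-\delta/2$, the objective at $a=\theta_0$ is at every step at most $0.1|a_j-\theta_0|+E$, where
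$$E=CT\Big(\epsilon+\sqrt{(d+\log(1/\delta))/n}\Big).$$
The minimizer does at least as well, so $|a_{j+1}-\theta_0|\le0.2|a_j-\theta_0|+2E$. The final error is at most $r/n+2.5E$. Since $T=C\sigma^5$, this proves (i).

**Part 2: filtering.** Let $Q=(1-\epsilon)P_{\theta_0}+\epsilon R$. Set
$$\tau=(\alpha/4\sigma)^2,\qquad\lambda=6/\tau,\qquad L=ND\ge\sup|z|.$$
For $A\succeq0$ and a signed measure $\nu$, define $w_A=\exp(-z^\top Az)$ and $\Sigma_\nu(A)=\int w_Azz^\top d\nu$.

If $G\sim\mathcal N(0,2A)$, then $w_A=\mathbb E_G\cos\langle G,z\rangle$. Using $1-\cos t\le|t|$ and Lemma A.3, we obtain $P_\theta(1-w_A)\le2\sigma\sqrt{2\operatorname{tr}A}$. Thus (9) holds for $w_A$ whenever $\operatorname{tr}A\le2\tau$.

Suppose we have $a\in U$ and a number $h\ge\max(|a-\theta_0|,\epsilon)$. Start from $A=(\tau/d)\,\mathrm{Id}$ and repeat the following.

- Estimate $\Sigma_{P_a}(A)$ and $h^{-1}\Sigma_{Q-P_a}(A)$ from fresh samples, to within $\lambda$ in operator norm.
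- If either estimate has an eigenvalue above $2\lambda$, with unit eigenvector $u$, add $uu^\top/L^2$ to $A$. Otherwise stop.

The measure $\nu=P_a+h^{-1}(Q-P_a)_+$ has mass at most $3$, by (10). At each update, $u^\top\Sigma_\nu(A)u\ge\lambda$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, the update decreases $\int w_A\,d\nu$ by at least $\lambda/(2L^2)$. There are therefore at most $6L^2/\lambda$ updates, and on termination
$$\operatorname{tr}A\le2\tau,\qquad\Sigma_{P_a}(A)\preceq3\lambda\,\mathrm{Id},\qquad\Sigma_{Q-P_a}(A)\preceq3\lambda h\,\mathrm{Id}.$$

**Part 3: the surviving outliers.** Fix a unit $u$, and put $\varphi=w_A\langle u,z\rangle^2$ and $p=2+\log d$. We have $P_a\varphi\le3\lambda$. Also $\varphi\le3\lambda d$, because $A\succeq(\tau/d)\,\mathrm{Id}$. For the exponent $p'$ conjugate to $p$, interpolation gives
$$\|\varphi\|_{L^{p'}(P_a)}\le3\lambda d^{1/p}\le9\lambda.$$
Assumption 7 and Hölder's inequality then give $(P_a-P_{\theta_0})\varphi\le9\lambda\sqrt p\,h$. From
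$$\epsilon R=(Q-P_a)+(1-\epsilon)(P_a-P_{\theta_0})+\epsilon P_a,$$
we obtain $\epsilon R\varphi\le15\lambda\sqrt p\,h$. Since $u$ was arbitrary, Cauchy–Schwarz yields
$$|\epsilon R[w_Az]|\le(15\lambda\sqrt p\,\epsilon h)^{1/2}.$$

**Part 4: proof of (ii).** Estimate $a+(Q-P_a)[w_Az]$ to within $0.1h$ and project onto $U$, obtaining $a'$. Since $Q-P_a=(P_{\theta_0}-P_a)+\epsilon R-\epsilon P_{\theta_0}$, Lemma A.3 and Part 3 give
$$|a'-\theta_0|\le0.2h+(15\lambda\sqrt p\,\epsilon h)^{1/2}+2\sigma\epsilon.$$
This is at most $h/2$ whenever $h\ge h_*:=1500\lambda\sqrt p\,\epsilon$.

Begin with $(a,h)=(\vartheta,r)$ and repeat Parts 2–4, halving $h$ each time, until $h<h_*$. The final error is below $h_*$, and $\lambda=C\sigma^{10}$.

There are polynomially many estimates. Each is an average of terms bounded by $1+L^2$, and accuracy $c\epsilon$ suffices for each unnormalized average. Hoeffding's inequality and a union bound give polynomial sample size and running time, with failure probability at most $\delta/2$. ∎

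### A.6 Proof of Theorem 4.3

**Part 1: a feature for each pair.** Fix $a,b$ and a unit $u$. For $0\le j<N$, let $\phi_j(x)=\mathbb E\langle u,F(x,Y)\rangle$, where $Y$ consists of $j$ draws from $P_b$ and $N-1-j$ draws from $P_a$. Put $\phi=\sum_j\phi_j$.

By symmetry, $P_b\phi_j=P_a\phi_{j+1}$ for $j<N-1$. Hence
$$(P_b-P_a)\phi=\langle u,\mu(b)-\mu(a)\rangle.\tag{11}$$
Lemma A.1 and stability give
$$\mathrm{Var}_{P_a}(\phi_j)\le\frac{\sigma^2}{N(N-j)},\qquad\mathrm{Var}_{P_b}(\phi_j)\le\frac{\sigma^2}{N(j+1)}.$$
Under both laws, $\phi$ therefore has standard deviation at most $\sigma N^{-1/2}\sum_{j=1}^Nj^{-1/2}\le2\sigma$.

**Part 2: reduction to the net.** Choose $o$ with $\mathrm{TV}(P_{\theta_0},P_{\theta_o})\le\epsilon$. Two laws within total variation $\epsilon\le1/2$, each with standard deviation at most $2\sigma$, have means within $C\sigma\sqrt\epsilon$. This follows by comparing each with their normalized common part and applying Cauchy–Schwarz. Thus (11) gives $|\mu(\theta_o)-\mu(\theta_0)|\le C\sigma\sqrt\epsilon$.

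By coupling and a Chernoff bound, with probability at least $1-\delta/3$, the observed data differ from an independent sample of $P_{\theta_o}$ in at most $3\epsilon n+C\log(1/\delta)$ places.

**Part 3: selection.** For each unordered pair $\{i,j\}$, construct $\phi_{ij}$ as in Part 1, with $u$ parallel to $\mu(\theta_j)-\mu(\theta_i)$. Split the observations into $G=\lceil C(\epsilon n+\log(M/\delta))\rceil$ blocks of size $\lfloor n/G\rfloor$. Let $m_{ij}$ be the median of the block means of $\phi_{ij}$. Return $s^*=\mu(\theta_i)$, where $i$ minimizes
$$\max_{j\ne i}|m_{ij}-P_{\theta_i}\phi_{ij}|.$$

By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta/3$ the following holds for every $j$. At least three quarters of the block means of $\phi_{oj}$ in the coupled sample are within $E=C\sigma\sqrt{G/n}$ of $P_{\theta_o}\phi_{oj}$.

At most $G/8$ blocks are altered, so index $o$ has objective at most $E$. The selected index $i$ does too. Comparing both with $m_{io}$ and using (11) gives $|\mu(\theta_i)-\mu(\theta_o)|\le2E$.

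Every expectation used is a mean of simulable variables with range of diameter at most $ND$. Polynomially many calls estimate them all to within $\sigma/\sqrt n$, with probability at least $1-\delta/3$. Using these estimates, including in the choice of each $u$, adds $O(\sigma/\sqrt n)$ to the error. ∎

### A.7 Proof of Theorem 4.4

**Part 1: proof of (i).** Write $x=(g,v)$. Call $x$ *marked* if $v$ lies in a fixed set of standard normal probability $\epsilon$. The network computes two quantities:

- $\hat a$, the mean of the marked values of $g$, or zero if there are none;
- $\hat b=(2\pi)^{-1}\arg\sum_j\exp(2\pi\mathrm ig_j)$, modulo one.

It takes the representative of $\hat b$ nearest to $\hat a$ and projects it onto $[0,1]$.

We have $\mathbb E\exp(2\pi\mathrm ig)=e^{-2\pi^2}\exp(2\pi\mathrm i\theta)$, and $|\arg w|\le\pi|w-1|$ for complex $w$. The squared circular distance from $\hat b$ to $\theta$ therefore has mean at most $C/N$. If $J$ is the number of marked points, then
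$$\Pr(|\hat a-\theta|>1/4)\le2\,\mathbb Ee^{-J/32}\le1/N$$
for $\epsilon=C\log N/N$. When both errors are below $1/4$, the correct representative is selected. Otherwise the error is at most one. Hence $\mathbb E(F-\theta)^2\le C/N$.

The network depends on an observation only through its mark, the value $g\bmod1$, and the value $g$ if it is marked. For unmarked points, this information has the same law under $\theta=0$ and $\theta=1$. Contaminate these two models with
$$R_0=(1-\epsilon)P_1(\cdot\mid\text{marked})+\epsilon P_0,\qquad R_1=(1-\epsilon)P_0(\cdot\mid\text{marked})+\epsilon P_0.$$
The information visible to the network then has the same law under $(1-\epsilon)P_0+\epsilon R_0$ and $(1-\epsilon)P_1+\epsilon R_1$. So does the output of any wrapper, which proves (i).

**Part 2: proof of (ii).** Let $P_\theta=\mathcal N(\theta,\mathrm{Id})$ and $\varrho=C\sqrt{d+\log N}$. Let $R$ be a point mass at a fixed $y^*$. The network returns zero if any input equals $y^*$, if two inputs coincide, or if two inputs are more than $\varrho$ apart. Otherwise it samples the exact posterior. Gaussian concentration gives $\mathrm{err}(q)\le1/N$.

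Consider a null run of the wrapper, in which every query containing a real observation is answered by zero. This run is independent of $\theta_0$ and of the data. We bound the probability that one of its queries would receive a different answer from the actual network.

- Suppose the query contains both real and other points. Its first real point must be an inlier within $\varrho$ of its first other point. Since $\theta_0$ is uniform on a ball of radius $2\varrho$, this has probability at most $2^{-d}$.
- Suppose the query contains only real points. They must be $N$ distinct inliers, which has probability at most $(1-\epsilon)^N$.

The actual and null runs thus agree except with probability at most $m2^{-d}+m(1-\epsilon)^N$. The output of the null run lies within $\varrho$ of $\theta_0$ with probability at most $2^{-d}$. Adding these bounds proves (ii). ∎
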